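# A Matrix Komlós–Major–Tusnády Theorem for the Sample Covariances of a High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential sample covariance matrix of a $d$-dimensional linear time series, driven by $p$ independent innovation series, is coupled as a whole with a matrix-valued Brownian motion. For short memory and exponential tails, and up to logarithmic factors, the error of the partial sums is $\sqrt p$ in the maximum norm, $\sqrt{sp}$ over $s$-sparse projections and $p$ in the spectral norm, uniformly in time. A second construction has a spectral error of the order of the trace of the innovation covariance matrix. If only $q\ge4$ moments exist, the errors in the maximum and spectral norms are $\sqrt p+(np)^{2/q}$ and $p+(np)^{2/q}$, where $n$ is the sample size. All these rates are shown to be optimal. In particular, the invariance principle holds simultaneously for all $\ell_1$-bounded projections when $p$ is nearly as large as $n$, also under long memory, and it fails when $p$ is proportional to $n$. The results justify CUSUM tests whose projections are selected from the sample under test.

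**Keywords:** Change-point, CUSUM, Effective rank, High-dimensional statistics, Projection, Skorokhod embedding, Strong approximation

**MSC:** 60F17, 62M10, 62E20, 60B20

## 1. Introduction

Sensor networks, financial markets and gene expression studies produce time series whose dimension is comparable to their length. Changes in the dependence structure of such data are usually sought in the partial sums of the outer products $Y_iY_i^\top$. In fixed dimension, inference rests on strong approximations, which replace these sums by a Brownian motion at the cost of a small pathwise error. This paper determines how small the error can be when the dimension is large.

The starting point is Steland (2019), who builds on Kouritzin (1995) and Steland and von Sachs (2017, 2018). He approximates the bilinear form $v^\top\sum_{i\le k}Y_iY_i^\top w$ for given $\ell_1$-bounded vectors $v,w$, with no condition on the dimension. Extensions to several innovation series and to nonlinear models are due to Bours and Steland (2021) and Mies and Steland (2022). The projections have to be fixed in advance or taken from a learning sample, and a change orthogonal to them goes unnoticed. To let the data choose the projections, as the spectral and sparse eigenvalue CUSUMs of Wang et al. (2021) and Moen (2024) do, one needs a single coupling that is accurate for all projections at once.

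The optimal strong approximation of real random walks is due to Komlós, Major and Tusnády (1975, 1976). For vectors see the survey of Zaitsev (2013), and for time series see Berkes et al. (2014), Karmakar and Wu (2020) and the preprint arXiv:2612.25775. For growing dimension, Mies and Steland (2023) give a sequential coupling in the Euclidean norm, which Li et al. (2026) extend to U-statistics. Liu et al. (2025) treat the full sum. Applied to independent $p\times p$ outer products, the bound of Mies and Steland is at best $n^{1/4}p^{3/2}$, which is $o(\sqrt n)$ only for $p=o(n^{1/6})$.

Other work approximates the law of a single supremum, often in much larger dimension, but does not couple the matrices. We refer to Han et al. (2018), Lopes (2022), Chernozhukov et al. (2026) and Zhai et al. (2026). At a single time point, Wishart matrices are close to Gaussian matrices in total variation when $p^3$ is small compared with $n$, see Bubeck and Ganguly (2018). For i.i.d. Gaussian data, Bartlett's decomposition gives a spectral error of order $p$, again at a single time point.

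For independent observations, the results of this paper are summarized below, with logarithmic factors suppressed. The upper bounds are proved for linear time series.

| Norm | Innovations | Size of the Gaussian term | Optimal error |
|---|---|---|---|
| maximum, $p\le n$ | $q$ moments | $\sqrt n$ | $\sqrt p+(np)^{2/q}$ |
| $s$-sparse spectral, $p\le n$ | exponential tails | $\sqrt{ns}$ | $\sqrt{sp}$ |
| spectral | $q$ moments | $\sqrt{np}$ | $p+(np)^{2/q}$ |
| spectral, covariance $\Sigma$ | exponential tails | $\sqrt{n\Vert\Sigma\Vert\operatorname{tr}\Sigma}$ | $\operatorname{tr}\Sigma$ |

The last line gives a pathwise meaning to the two terms $\sqrt{n\|\Sigma\|\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma$ in the bound of Koltchinskii and Lounici (2017). The first is the size of a Brownian motion, and the second is the distance to it.

No theorem that uses only the dimension and the Euclidean length of the summands can give the first line. For general vectors of length $p$ in $\mathbb R^{p^2}$, the error per coordinate can be of order $p$, see Zhai (2018).

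The proof runs the Skorokhod embeddings of all innovations in parallel, an idea that Eldan et al. (2020) used for a single sum. Here large innovations are started first. At each instant the random integrand is replaced by one with a deterministic Gram matrix, by means of an explicit isometry which charges every error to the finer of the two time scales involved. Haar expansions are a classical tool in strong approximation, see Rio (1994). The Gram matrices are controlled by iterating the matrix Khintchine inequality, as in Haagerup and Pisier (1993) and Bandeira et al. (2025).

Section 2 describes the model and the procedures. Section 3 states the approximations and the lower bounds, and Section 4 applies them to change-points. All proofs are in Section 5.

## 2. Model, assumptions and procedures

### 2.1. Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and its inner product by $\langle\cdot,\cdot\rangle$. For a bounded set $\mathcal V\subset\mathbb R^d$ of projection vectors put
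$$\|M\|_{\mathcal V}=\sup_{v,w\in\mathcal V}|v^\top Mw|.$$
The $\ell_1$-ball gives the maximum norm $\|M\|_{\max}$. The $s$-sparse unit vectors give a norm denoted by $\|M\|_{(s)}$. Intervals of time indices are intervals of integers.

Throughout, $\ell=\log(8np)$ and $n$ is large. Constants $C,c>0$ depend only on the innovation law and on the parameters $q,\theta$ below. We write $x\lesssim y$ if $x\le C\ell^Cy$. The powers of $\ell$ are not optimized.

### 2.2. Time series model and assumptions

The observations are
$$Y_i=\sum_{j\ge0}A_j\epsilon_{i-j},\qquad A_j\in\mathbb R^{d\times p},\qquad \epsilon_i=(\epsilon_{i1},\dots,\epsilon_{ip})^\top, \tag{1}$$
where $d$, $p$ and the $A_j$ may depend on $n$. The model of Steland (2019) has $p=1$.

**Assumption (E).** The $\epsilon_{ir}$ are independent copies of a variable $\epsilon$ with mean zero and variance one, and one of the following holds.

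- (E1) $\mathbb E|\epsilon|^q<\infty$ for some $q\ge4$. In this case put $K=(np)^{1/q}$.
- (E2) $\mathbb Ee^{c|\epsilon|}<\infty$ for some $c>0$. In this case put $K=\ell^2$ and $q=4$.

The size of a set $\mathcal V$ is measured by
$$\mathfrak r=\sum_{j\ge0}(1+j)\sup_{v\in\mathcal V}\|A_j^\top v\|,\qquad \mathfrak w=\sum_{j\ge0}(1+j)\,\mathbb E\sup_{v\in\mathcal V}|v^\top A_jg|,$$
where $g$ is standard normal in $\mathbb R^p$. One always has $\mathfrak r\le C\mathfrak w$. For the $\ell_1$-ball, $\mathfrak w\le C\mathfrak r\sqrt{p\wedge\log(2d)}$. For $s$-sparse unit vectors, $\mathfrak w\le C\sqrt{s\log(ed/s)}\sum_j(1+j)\|A_j\|$.

Long memory is covered by the multivariate form of Steland's decay condition.

**Assumption (D).** For some $\theta\in(0,1/2)$, every row of $A_j$ has Euclidean norm at most $\psi_j=(1+j)^{-3/4-\theta/2}$.

### 2.3. Change-point model and procedures

Suppose that (1) holds with coefficients $A_j$ for $i\le k^*$ and with coefficients $A_j'$ for $i>k^*$. Let $\Sigma_0$ and $\Sigma_1$ be the corresponding covariance matrices. The null hypothesis is $k^*=n$. Put
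$$\mathcal C_k=\sum_{i\le k}Y_iY_i^\top-\frac kn\sum_{i\le n}Y_iY_i^\top,\qquad T_n=n^{-1/2}\max_{k\le n}\|\mathcal C_k\|_{\mathcal V},$$
and let $\hat k$ be the smallest maximizer. Thus $T_n$ maximizes over the projections as well as over time.

Critical values are obtained by subsampling (Politis and Romano, 1994). Let $b=\lceil\log n\rceil$, and let $T^{(1)},\dots,T^{(b)}$ be the same statistic computed on $b$ disjoint blocks of length $\lfloor n/b\rfloor$. Draw independent uniform variables $\upsilon_0,\dots,\upsilon_b$ on $[0,\eta_n]$, where $\eta_n>0$ is a smoothing parameter. The test rejects at level $\alpha$ if
$$\frac1b\sum_{j=1}^b\mathbf 1\big(T^{(j)}+\upsilon_j\ge T_n+\upsilon_0\big)\le\alpha. \tag{2}$$

## 3. Asymptotics

### 3.1. Preliminaries

Let $Z_{i,h}$, $i\in\mathbb Z$, $h\ge0$, be independent Gaussian $p\times p$ matrices. For $h\ge1$ the entries are i.i.d. $N(0,1)$. The matrix $Z_{i,0}$ is symmetric with independent entries, $N(0,1)$ above the diagonal and $N(0,\mathbb E\epsilon^4-1)$ on it. For an interval $I$ and $h\ge0$ put
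$$S_h(I)=\sum_{i\in I}\big(\epsilon_i\epsilon_{i-h}^\top-\mathbb E\epsilon_i\epsilon_{i-h}^\top\big),\qquad W_h(I)=\sum_{i\in I}Z_{i,h},$$
and let $S_{-h}=S_h^\top$ and $W_{-h}=W_h^\top$. The processes to be compared are
$$D_k=\sum_{i=1}^k\big(Y_iY_i^\top-\mathbb EY_iY_i^\top\big),\qquad G_k=\sum_{j,j'\ge0}A_jW_{j'-j}\big((0,k]\big)A_{j'}^\top .$$
The process $G$ is a matrix-valued Brownian motion observed at integer times.

By a *coupling* we mean a joint construction of $(\epsilon_i)$ and $(Z_{i,h})$ for each $n$, together with events $\Omega_n$ such that $\mathbb P(\Omega_n)\to1$. We write $\mathbb E_n=\mathbb E(\,\cdot\mid\Omega_n)$.

### 3.2. Gaussian approximations

**Theorem 1.** *Suppose that (E) holds and $\sum_j\|A_j\|<\infty$.*

*(i) If $p\le n$, there is a coupling such that for every bounded $\mathcal V$*
$$\mathbb E_n\max_{k\le n}\|D_k-G_k\|_{\mathcal V}\lesssim(\sqrt p+K^2)\,\mathfrak r\,\mathfrak w .$$

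*(ii) If $A_j=\Psi_j\Sigma^{1/2}$ for a positive definite diagonal matrix $\Sigma$, there is a coupling such that*
$$\mathbb E_n\max_{k\le n}\|D_k-G_k\|\lesssim K^2\operatorname{tr}\Sigma\,\Big(\sum_j(1+j)\|\Psi_j\|\Big)^2 .$$

*(iii) Under (E1) there is a coupling such that*
$$\mathbb E_n\max_{k\le n}\|D_k-G_k\|\lesssim\big(p+(np)^{2/q}\big)\Big(\sum_j(1+j)\|A_j\|\Big)^2 .$$

*The couplings depend only on $n$, $p$, the law of $\epsilon$, the choice made in (E) and, in (ii), on $\Sigma$.*

Under (E2) the factor $K^2$ is logarithmic. For fixed $p$, part (i) covers all $\ell_1$-bounded projections simultaneously, with no restriction on $d$. Part (ii) allows $p>n$. After a rotation it includes Gaussian innovations with an arbitrary covariance matrix.

The next theorem shows that the rates cannot be improved, apart from logarithms.

**Theorem 2.** *Suppose that (E) holds. For any joint construction of $D$ and $G$, the following statements hold with probability tending to one.*

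*(i) If $Y_i=\epsilon_i$, $p\to\infty$ and $p\le n$, then $\max_{k\le n}\|D_k-G_k\|_{(s)}\ge c\sqrt{sp}$ for all $1\le s\le p$.*

*(ii) If $Y_i=\Sigma^{1/2}\epsilon_i$ with $\Sigma$ diagonal and $\operatorname{tr}\Sigma/\|\Sigma\|\to\infty$, then $\max_{k\le n}\|D_k-G_k\|\ge\frac12\operatorname{tr}\Sigma$.*

*(iii) If $Y_i=\epsilon_i$ and $\mathbb P(|\epsilon|>x)\ge cx^{-q}(\log x)^{-2}$ for large $x$, which is compatible with (E1), then $\max_{k\le n}\|D_k-G_k\|_{\max}\ge(np)^{2/q}\ell^{-2}$.*

Hence an error $o(\sqrt n)$ in the maximum norm is impossible for $cn\le p\le n$, whereas under (E2) it is attained for $p\le n/\ell^C$. For polynomially growing $d$, this range persists under long memory.

**Theorem 3.** *Suppose that (E) and (D) hold and $p+K^4\le n$. Put $\varsigma_p=(\mathbb E\max_r\epsilon_{1r}^4)^{1/2}$. The coupling of Theorem 1(i) satisfies*
$$\mathbb E_n\max_{k\le n}\|D_k-G_k\|_{\max}\lesssim\log(2d)\,\varsigma_p\sqrt n\,\Big(\frac{p+K^4}{n}\Big)^{\theta/2}.$$

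Here $\varsigma_p$ is constant for fixed $p$ and logarithmic under (E2). The exponent $\theta/2$ is not claimed to be optimal.

### 3.3. Joint approximation of all lagged products

Theorems 1 and 3 follow from a coupling whose error is sub-Gaussian in every direction. For a probability vector $(\pi_1,\dots,\pi_p)$ with positive entries put
$$\kappa_{rr'}=\min\Big\{\frac1{\pi_r\wedge\pi_{r'}},\ \frac{K^2}{\pi_r\vee\pi_{r'}}\Big\}.$$
Uniform weights give $\kappa_{rr'}=p$.

**Theorem 4.** *Suppose that (E) holds. Let $R=K^2$, or let (E1) hold and $R=K$. There is a coupling such that on $\Omega_n$, for all $0\le h\le n$ and all intervals $I\subset(-n,n]$,*
$$S_h(I)-W_h(I)=X_h(I)+\mathbf 1(h=0)\Delta(I)+H_h(I),$$
*with the following properties.*

*(i) For all $p\times p$ matrices $M_0,\dots,M_n$ and all $x>0$,*
$$\mathbb P\Big(\Omega_n\cap\Big\{\Big|\sum_h\langle M_h,X_h(I)\rangle\Big|>C\ell^Cx\Big(\sum_{h,r,r'}(1+h)^2(R^2+\kappa_{rr'})M_{h,rr'}^2\Big)^{1/2}\Big\}\Big)\le2e^{-x^2}.$$

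*(ii) $\Delta(I)$ is diagonal, and $\max_I\|\Delta(I)\|\lesssim K^2$ on $\Omega_n$.*

*(iii) If $R=K^2$, then $H_h=0$. If $R=K$, then $\mathbb E\max_I\|H_h(I)\|_F^2\le CpK^2$ for each $h$.*

## 4. Change-point testing and estimation

Since the couplings do not depend on the coefficients, one coupling serves both regimes of the change-point model. Fix one part of Theorem 1 and suppose that both coefficient sequences satisfy its conditions. In (ii) they share the same $\Sigma$, and in (ii) and (iii) the set $\mathcal V$ is the Euclidean unit ball.

Let $\varepsilon_n$ be the larger of the two error bounds, including the factor $C\ell^C$. Let $G'$ be the Gaussian process belonging to $(A_j')$, and put $\gamma_n=\eta_n+\mathbb E\|G_1\|_{\mathcal V}+\mathbb E\|G_1'\|_{\mathcal V}$.

**Theorem 5.** *Suppose that $\ell\varepsilon_n=o(\sqrt n\,\eta_n)$, and let $\alpha\in(0,1)$.*

*(i) Under the null hypothesis the rejection probability of (2) tends to $\alpha$.*

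*(ii) If $k^*=\lfloor n\vartheta\rfloor$ with $\vartheta\in(0,1)$ and $\sqrt n\,\|\Sigma_0-\Sigma_1\|_{\mathcal V}/\gamma_n\to\infty$, then the rejection probability tends to one and $\hat k/n\to\vartheta$ in probability.*

Neither a learning sample nor a long-run variance estimator is needed. As an example, consider part (ii) under (E2), with $\|\Sigma\|$ and the coefficient sums bounded. If $\operatorname{tr}\Sigma\le n/\ell^C$, one may take $\eta_n=\sqrt{\operatorname{tr}\Sigma}$, and the test detects every change of larger spectral order than $\sqrt{\operatorname{tr}\Sigma/n}$. If $\operatorname{tr}\Sigma\le\sqrt n/\ell^C$, one may let $\eta_n\to0$.

## 5. Proofs

### 5.1. Preliminaries

For a random variable $X$ write $X\preceq y$ if $\|X\|_{L^{a\ell}}\le C_a\ell^Cy$ for every fixed $a\ge1$. This relation is preserved by products and by maxima over $(np)^C$ variables. Five standard results are used.

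**(F1) Bernstein's inequality.** If $X_j\in[0,2]$ are independent and $\sum\mathbb EX_j\le C\mu$ with $\mu\ge1$, then $|\sum(X_j-\mathbb EX_j)|\preceq\sqrt\mu$.

**(F2) Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). Let $\zeta_u$ be independent, and consider a sum of bounded matrix-valued terms $f_{u_1\dots u_m}(\zeta_{u_1},\dots,\zeta_{u_m})$ over distinct indices, with $m\le3$. For $a\ge1$, the $L^a$-norm of its norm is at most $C$ times the same quantity with the $m$ arguments taken from $m$ independent copies of $(\zeta_u)$.

**(F3) Matrix Khintchine inequality** (Tropp, 2012, Theorem 1.5, integrated). Let $\varrho_j$ be independent signs or standard normal variables, and let $M_j$ be $d_1\times d_2$ matrices. The $L^a$-norm of $\|\sum\varrho_jM_j\|$ is at most $C\sqrt{a+\log(d_1+d_2)}$ times the larger of the norms of the block row $(M_1,M_2,\dots)$ and of the corresponding block column.

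**(F4) Sakhanenko's theorem** (Sakhanenko, 1984; see Zaitsev, 2013). Independent centered variables $\xi_1,\dots,\xi_m$ with $|\xi_i|\le b$ can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that
$$\mathbb E\exp\Big(\frac cb\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|\Big)\le1+\sqrt m.$$

**(F5) Talagrand's and Chevet's inequalities** (Vershynin, 2018, Sections 8.6 and 8.7). Let $\mathbf g$ have i.i.d. $N(0,1)$ entries. Suppose that a random matrix $X$ satisfies
$$\mathbb P\Big(|\langle M,X\rangle|>x\Big(\sum s_{rr'}^2M_{rr'}^2\Big)^{1/2}\Big)\le Ce^{-x^2}$$
for all $M$ and $x>0$. Then $\|\mathcal N(X)\|_{L^a}\le C\sqrt a\,\mathbb E\mathcal N\big((s_{rr'}\mathbf g_{rr'})\big)$ for every seminorm $\mathcal N$ and $a\ge1$. Moreover,
$$\mathbb E\sup_{x\in S,\,y\in S'}|x^\top\mathbf gy|\le C\big(\operatorname{rad}(S)w(S')+w(S)\operatorname{rad}(S')\big),$$
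where $\operatorname{rad}(S)=\sup_{x\in S}\|x\|$ and $w(S)=\mathbb E\sup_{x\in S}|x^\top g|$.

The first lemma turns an approximate isometry into an exact one. The freedom in the choice of $T$ lets us decide which directions bear the error.

**Lemma 1.** *Let $F:\mathcal A\to\mathcal K$ and $T:\mathcal A\to\mathcal A$ be linear maps of Euclidean spaces with $F^\top F-\mathrm{Id}=T+T^\top$. Then $\mathrm{Id}+T$ is invertible, $O=(F,T)(\mathrm{Id}+T)^{-1}$ is an isometry from $\mathcal A$ into $\mathcal K\oplus\mathcal A$, and*
$$\|(F\psi,0)-O\psi\|\le2\|T\psi\|\qquad\text{for all }\psi\in\mathcal A .$$

*Proof.* We have $2\langle(\mathrm{Id}+T)\psi,\psi\rangle=\|\psi\|^2+\|F\psi\|^2$, which gives invertibility. Next, $(\mathrm{Id}+T)^\top(\mathrm{Id}+T)=F^\top F+T^\top T$, so $O$ is an isometry. Finally, $O\psi+OT\psi=(F\psi,T\psi)$, and therefore $(F\psi,0)-O\psi=OT\psi-(0,T\psi)$. ∎

**Lemma 2.** *There is a variable $\tilde\epsilon$ with mean zero and variance one, defined jointly with $\epsilon$, such that*
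$$|\tilde\epsilon|\le2K,\qquad \mathbb E|\tilde\epsilon|^q\le C,\qquad np\,\mathbb P(\tilde\epsilon\ne\epsilon)\to0,\qquad \mathbb E(\tilde\epsilon^2-\epsilon^2)^2\le CK^4/(np).$$

*Proof.* Put $\delta=K^{-4}\mathbb E[\epsilon^4;|\epsilon|>K]$. By (E), $np\delta\to0$. If $\delta=0$, take $\tilde\epsilon=\epsilon$. Otherwise let $E$ be the union of $\{|\epsilon|>K\}$ and an independent event of probability $\delta$. Then $\delta\le\mathbb P(E)\le2\delta$ and $\mathbb E(\epsilon^2\mid E)\le K^2+1$.

On $E$, replace $\epsilon$ by its conditional mean plus or minus its conditional standard deviation, using an independent fair sign. This preserves the first two moments, and $\tilde\epsilon^2\le2\mathbb E(\epsilon^2\mid E)\le4K^2$ on $E$. By Jensen's inequality, $\mathbb E[|\tilde\epsilon|^a;E]\le2^{a/2}\mathbb E[|\epsilon|^a;E]$ for $a\ge2$. Together with $\mathbb E[\epsilon^4;E]\le CK^4\delta$, this proves the remaining claims. ∎

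Until the last step of the proof of Theorem 4, we write $\epsilon$ for $\tilde\epsilon$.

### 5.2. Martingale approximations

**The graph.** Let $\mathcal J\supset(-n,n]$ be an interval whose length is a power of two and at most $4n$. A *type* is a triple $e=(h,r,r')$ with $0\le h\le n$, where $r\le r'$ if $h=0$. For $i\in\mathcal J$, the pair $(i,e)$ is identified with the edge joining the vertices $u=(i,r)$ and $u'=(i-h,r')$. The edge is a *loop* if $u=u'$ and *proper* otherwise. Let $\mathcal U$ be the set of vertices, and let $\mathcal H$ be the Euclidean space of real functions on the edges.

**The embedding.** By Skorokhod's representation, the law of $\epsilon$ is a mixture of centered laws on two points $-U,V$, with $0\le U,V\le2K$. An atom at zero corresponds to $U=V=0$. With $L=U+V$, direct calculation gives
$$\epsilon^2=UV+(V-U)\epsilon,\qquad \mathbb E[UVL^{a-2}]\le2^{a-2}\mathbb E|\epsilon|^a\quad(a\ge2). \tag{3}$$

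Attach to each vertex $u=(i,r)$ an independent copy $(U_u,V_u)$, measurable with respect to the initial $\sigma$-field, and an independent Brownian motion $B_u$ with time set $[-160\ell K^2,\infty)$. Define
$$t_u=-10\ell\pi_rL_u^2,\qquad z_u(t)=\pi_r^{-1/2}\mathbf 1(t_u<t\le\tau_u),\qquad x_u(t)=\int^tz_u\,dB_u,$$
where $\tau_u$ is the first time $t\ge t_u$ at which $x_u(t)\in\{-U_u,V_u\}$. The limits $\epsilon_u=x_u(\infty)$ are independent copies of $\epsilon$.

A Brownian motion stays in an interval of length $L$ for a time $L^2$ with probability at most $(2\pi)^{-1/2}$. By the Markov property,
$$\mathbb P(\tau_u>0)\le C(np)^{-5}. \tag{4}$$

Put $\chi_{uu'}=\mathbf 1(L_uL_{u'}\le16R)$, which is identically one if $R=K^2$. For $\phi\in\mathcal H$ let
$$Q(\phi)=\sum_{\text{proper }\{u,u'\}}\phi_{uu'}\chi_{uu'}\epsilon_u\epsilon_{u'}+\sum_{\text{loops}}\phi_{uu}(V_u-U_u)\epsilon_u .$$
Define $y_{uu'}=z_ux_{u'}\chi_{uu'}$ for $u\ne u'$, and $y_{uu}=z_u(V_u-U_u)$. Itô's formula yields
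$$Q(\phi)=\int\langle\Gamma_t\phi,dB(t)\rangle,\qquad(\Gamma_t\phi)_u=\sum_{u'}y_{uu'}(t)\phi_{uu'} . \tag{5}$$

For fixed $t$ the vectors $\zeta_u=(U_u,V_u,x_u(t),z_u(t))$ are independent. For $u\ne u'$, the variable $y_{uu'}$ is a function of $(\zeta_u,\zeta_{u'})$, and it is centered given $\zeta_u$, because $\mathbb E(x_{u'}\mid U_{u'},V_{u'})=0$. Hence $\mathbb E\Gamma_t^\top\Gamma_t=\Lambda_t^2$, where $\Lambda_t$ multiplies the edges of type $e$ by a number $\lambda_e(t)\ge0$. Here $\lambda_e^2=\mathbb Ey_{uu'}^2+\mathbb Ey_{u'u}^2$ for proper edges and $\lambda_e^2=\mathbb Ey_{uu}^2$ for loops.

**Envelopes.** Let $t<0$, and put
$$\iota_r(t)=\pi_r^{-1}\mathbf 1(|t|\le160\ell K^2\pi_r),\qquad b_r(t)=\min\{4K^2,\ 2560\,\ell\pi_rR^2/|t|\}.$$
Let $u\ne u'$ have coordinates $r,r'$. If $y_{uu'}(t)\ne0$, then $|t|\le10\ell\pi_rL_u^2$ and $L_{u'}\le16R/L_u$. Therefore $y_{uu'}^2\le\iota_r\min\{x_{u'}^2,b_r\}$. Define
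$$a_{rr'}=\iota_r\big(\mathbb Ex_{u'}^2/\pi_{r'}+b_r\big),\qquad 
\omega_e=\begin{cases}(1+h)(a_{rr'}+a_{r'r}),&e\text{ proper},\\ 4K^2\iota_r,&e\text{ a loop type}.\end{cases}$$
Then $\lambda_e^2\le\omega_e$ for all types, and $y_{uu}^2\le\omega_e$ for loops. For proper edges, in either orientation,
$$y_{uu'}^2\le\frac{\omega_e\,\hat y_{r,u'}}{1+h},\qquad \hat y_{r,u'}=\frac{\min\{x_{u'}^2,b_r\}}{\mathbb Ex_{u'}^2/\pi_{r'}+b_r}\in[0,1],\qquad\mathbb E\hat y_{r,u'}\le\pi_{r'} . \tag{6}$$

We have $\mathbb Ex_{u'}(t)^2\le\mathbb E[UV;\,10\ell\pi_{r'}L^2>|t|]\le1$. By (3), the integral of this function over $t<0$ is at most $C\ell\pi_{r'}$. So the first term of $a_{rr'}$ has integral at most $C\ell\min\{1/\pi_r,K^2/\pi_{r'}\}\le C\ell\kappa_{rr'}$. The second term has integral at most $C\ell R^2\log(2K)$. Consequently
$$\int_{t<0}\omega_e\,dt\lesssim\begin{cases}(1+h)(R^2+\kappa_{rr'}),&e\text{ proper},\\ K^4,&e\text{ a loop type}.\end{cases} \tag{7}$$

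**Gram matrices.** Fix $t<0$. Types with $\lambda_e=0$ are ignored, since $\Gamma_t$ and $\Lambda_t$ vanish on them almost surely. The *mass* of a length $m$ for the type $e$ is $m\lambda_e^2/\omega_e$.

For some set of types, choose powers of two $m_e\le|\mathcal J|$. A *cell* $c$ consists of the edges $(i,e)$ of one such type, with $i$ in a dyadic subinterval of $\mathcal J$ of length $m_e$. Put $\phi_c=\omega_e^{-1/2}\mathbf 1_c$ and
$$M=\big(\langle\Gamma_t\phi_c,\Gamma_t\phi_{c'}\rangle\big)_{c,c'} .$$
Then $\mathbb EM$ is the diagonal matrix of the masses of the cells. Let $\mathbf e_c$ denote the unit vectors.

**Lemma 3.** *Suppose that all masses are at most $2\mu$, where $\mu\ge1$. Then there is a variable $\Xi\preceq1$ such that*

*(a) $\|(M-\mathbb EM)g\|\le\Xi\sqrt{\mu(1+N)}\,\|g\|$ for all $N\le n$ and all $g$ supported on proper cells with lag $h\le N$;*

*(b) $\|(M-\mathbb EM)\mathbf e_c\|\le\Xi\sqrt\mu$ for all loop cells $c$.*

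*Proof.* Regard a proper edge as two arcs $(u,u')$ and $(u',u)$, and a loop as one arc. For an arc lying in a cell $c(uu')$ of type $e$, put $\xi_{uu'}=y_{uu'}/\sqrt{\omega_e}$. All sums below run over such arcs. Each vertex is the head of at most two arcs of a given cell. Each time index occurs in the tail of at most two arcs of a given cell. We have
$$M=\sum_{u,u',u''}\xi_{uu'}\xi_{uu''}\,\mathbf e_{c(uu')}\mathbf e_{c(uu'')}^\top=M_1+M_2+M_3+M_3^\top .$$
Here $M_1$ collects the terms with $u'=u''$, $M_2$ those with three distinct vertices, and $M_3$ those with $u'=u\ne u''$.

*The matrix $M_1$.* It is diagonal with entries $\alpha_c=\sum_{(u,u')\in c}\xi_{uu'}^2$. The edges of a cell split into two families of vertex-disjoint edges. Thus (F1) gives $\|M_1-\mathbb EM\|\preceq\sqrt\mu$.

Put $\beta_u=\sum_{u'\ne u}\xi_{uu'}^2$. By (6), $\beta_u$ is bounded by a sum of independent variables in $[0,1]$ with total mean at most $\sum_{h,r'}2\pi_{r'}/(1+h)\le C\ell$. Hence
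$$\alpha:=\max_c\alpha_c\preceq\mu,\qquad\beta:=\max_u\beta_u\preceq1. \tag{8}$$
The same argument applies if heads and tails use independent copies of $(\zeta_u)$. We let the maxima in (8) include these versions.

*The matrix $M_2$.* By (F2) we may take $\zeta_u,\zeta_{u'},\zeta_{u''}$ from three independent copies. Write $\xi_{uu'}$ and $\xi'_{uu''}$ for the two factors. They are centered in the head variable, so symmetrization allows us to insert independent signs $\varrho_{u'}\varrho'_{u''}$.

Now apply (F3) conditionally, first in $\varrho$ and then in $\varrho'$. At the cost of a factor $C_a\ell$, it remains to bound four matrices. They arise by attaching each of $u',u''$ either to the row index $c'=c(uu')$ or to the column index $c''=c(uu'')$. For unit vectors $f,g$ with nonnegative entries, we estimate $\sum|\xi_{uu'}\xi'_{uu''}|\,fg$ by the Cauchy–Schwarz inequality.

- For $f(c')\,g(c'',u',u'')$ the bound is
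$$\Big(\sum\xi_{uu'}^2\xi_{uu''}'^2f(c')^2\Big)^{1/2}\Big(\sum g(c'',u',u'')^2\Big)^{1/2}\le\sqrt{2\alpha\beta}.$$
- The case $f(c',u',u'')\,g(c'')$ is symmetric.
- For $f(c',u')\,g(c'',u'')$ the bound is
$$\Big(\sum\xi_{uu''}'^2f(c',u')^2\Big)^{1/2}\Big(\sum\xi_{uu'}^2g(c'',u'')^2\Big)^{1/2}\le2\beta .$$
- For $f(c',u'')\,g(c'',u')$, let $i,i',i''$ be the time indices of the three vertices. By (6) the bound is
$$\Big(\sum\frac{f(c',u'')^2}{1+|i-i''|}\Big)^{1/2}\Big(\sum\frac{g(c'',u')^2}{1+|i-i'|}\Big)^{1/2}\le C\ell,$$
because for fixed $(c',u'')$ the sum over the arcs of $c'$ is a harmonic sum, and likewise for fixed $(c'',u')$.

By (8), $\|M_2\|\preceq\sqrt\mu$.

*The matrix $M_3$.* Its rows are loop cells $c$ and its columns are proper cells $c''$. Keep the columns with lag at most $N$. Decoupling, symmetrization in $u''$ and one application of (F3) leave two matrices.

For $f(c)\,g(c'',u'')$ the bound is $\sqrt{2\alpha\beta}$, as above. For $f(c,u'')\,g(c'')$ it is
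$$\Big(\sum\xi_{uu}^2f(c,u'')^2\Big)^{1/2}\Big(\sum\xi_{uu''}'^2g(c'')^2\Big)^{1/2}\le\sqrt{(2N+1)\alpha},$$
since $\xi_{uu}^2\le1$ and at most $2N+1$ vertices of $c$ lie within time $N$ of $u''$. This proves (a).

For a single row of $M_3$, the blocks in (F3) are row vectors. The norm of the block column is then at most that of the block row, which is at most $\sqrt{2\alpha\beta}$. This proves (b). ∎

Call $\phi\in\mathcal H$ *admissible* if $\phi(i,e)=\mathbf 1(i\in I)f_e$ for an interval $I\subset\mathcal J$, where $f$ is supported either on the proper types or on one loop type.

**Lemma 4.** *For $t<0$ there are predictable isometries $O_t:\mathcal H\to\mathbb R^{\mathcal U}\oplus\mathcal H$ and variables $\Xi_t\preceq1$, uniformly in $t$, such that $\mathcal R_t\phi=(\Gamma_t\phi,0)-O_t\Lambda_t\phi$ satisfies*
$$\|\mathcal R_t\phi\|^2\le\Xi_t^2\sum_e(1+h)\,\omega_e(t)f_e^2\qquad\text{for all admissible }\phi .$$

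*Proof. Construction.* For each type use the orthonormal Haar basis on $\mathcal J$. A Haar wavelet has *scale* $m$ if its support has length $2m$, and the constant function has scale $|\mathcal J|$. At each scale $m$, the indicator of an interval has at most two nonzero coefficients, each of modulus at most $\sqrt m$.

For $\mu=1,2,4,\dots$, let $\mathcal D_\mu$ be spanned by the Haar functions whose scale has mass in $[\mu,2\mu)$. Put $\mathcal A_\mu=\bigoplus_{\nu\ge\mu}\mathcal D_\nu$ and $\mathcal A=\mathcal A_1$. Since $\lambda_e^2\le\omega_e$, only $O(\ell)$ of these spaces are nonzero. For the same reason, $\mathcal A_\mu$ is the span of the indicators of cells with masses in $[\mu,2\mu)$. All these spaces are invariant under $\Lambda_t$.

On $\mathcal A$ put $F=\Gamma_t\Lambda_t^{-1}$ and $E=F^\top F-\mathrm{Id}$. With $\Pi$ denoting orthogonal projections, define
$$T\psi=\big(\tfrac12\Pi_{\mathcal D_\mu}+\Pi_{\mathcal A_{2\mu}}\big)E\psi,\qquad\psi\in\mathcal D_\mu .$$
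Then $E=T+T^\top$. Let $O_t$ be the isometry of Lemma 1 on $\mathcal A$, and put $O_t\psi=(0,\psi)$ on $\mathcal A^\perp$. The two ranges are orthogonal. The subspaces are deterministic and measurable in $t$, and $O_t$ depends continuously on $\Gamma_t$. So $O_t$ is predictable.

*Reduction.* Splitting the lags into $O(\ell)$ dyadic bands, we may assume that $(1+N)/2\le1+h\le1+N$ on the support of $f$. Put $\Phi^2=\sum\omega_ef_e^2$. We decompose $\phi$ into $O(\ell)$ pieces and bound $\mathcal R_t$ on each by $C\Xi\sqrt{1+N}\,\Phi$. Here $\Xi\ge1$ is the maximum of one and the variables in $O(\ell)$ applications of Lemma 3, which do not depend on $\phi$. In the loop case every piece involves at most four cells, so part (b) of that lemma replaces part (a).

*Masses at least one.* Let $\psi=\Lambda_t\Pi_{\mathcal D_\mu}\phi$. Each type has at most one scale $m_e$ in $\mathcal D_\mu$. Hence
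$$\|\psi\|^2\le2\sum_ef_e^2\lambda_e^2m_e\le4\mu\Phi^2 .$$
In the basis of normalized cell indicators, the compression of $E$ to $\mathcal A_\mu$ is $(\mathbb EM)^{-1/2}(M-\mathbb EM)(\mathbb EM)^{-1/2}$. Lemmas 1 and 3 give
$$\|\mathcal R_t\Pi_{\mathcal D_\mu}\phi\|\le2\|\Pi_{\mathcal A_\mu}E\psi\|\le C\Xi\sqrt{(1+N)/\mu}\,\|\psi\|\le C\Xi\sqrt{1+N}\,\Phi .$$

*Masses below one.* For each scale $m$, let $\psi_m$ be the component of $\phi$ along the Haar functions of scale $m$ and mass less than one. Write $\psi_m=\sum g_c\phi_c$, using cells of length $m$ for the types concerned. Then $\|g\|^2\le2\Phi^2$. Lemma 3 with $\mu=1$ gives
$$\|\mathcal R_t\psi_m\|^2=\|\Gamma_t\psi_m\|^2+\|\Lambda_t\psi_m\|^2=g^\top(M+\mathbb EM)g\le C\Xi\sqrt{1+N}\,\Phi^2 .$$
Summing over the pieces completes the proof. ∎

### 5.3. Proofs for Section 3

*Proof of Theorem 4.* For $t\ge0$ put $O_t\phi=(0,\phi)$, and define $\mathcal R_t$ as before. Let $B'$ be an independent standard Brownian motion in $\mathcal H$, and set
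$$\mathcal G(\phi)=\int\langle O_t\Lambda_t\phi,\,d(B,B')(t)\rangle .$$
Since $O_t$ is an isometry, these integrals have deterministic covariations $\int\langle\Lambda_t\phi,\Lambda_t\phi'\rangle\,dt$. By Lévy's characterization, the values $\mathcal G_{i,e}$ of $\mathcal G$ at single edges are independent centered Gaussian variables, independent of the initial $\sigma$-field.

By (5), the variance of $\mathcal G_{i,e}$ is $\mathbb E(V-U)^2\epsilon^2$ for loops. For proper edges it is $1-\delta$, where $\delta=\mathbb E(1-\chi_{uu'})\epsilon_u^2\epsilon_{u'}^2$.

*The martingale error.* By Minkowski's inequality, $\int_{t<0}\Xi_t^2\omega_e\,dt\preceq\int_{t<0}\omega_e\,dt$. By Markov's inequality and (4), there is an event $\Omega_n'$ with probability tending to one on which all $\tau_u\le0$ and
$$\int_{t<0}\Xi_t^2\omega_e\,dt\lesssim\int_{t<0}\omega_e\,dt\qquad\text{for all }e.$$
On $\Omega_n'$ we have $\Gamma_t=0$ for $t>0$. The martingale (5) of a single edge is bounded by $CK^2$, and it moves after time zero with probability at most $C(np)^{-5}$. Thus $\int_0^\infty\lambda_e^2\,dt\le CK^4(np)^{-5}\le C/n$.

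For admissible $\phi$, the difference $(Q-\mathcal G)(\phi)$ is the terminal value of a continuous martingale with quadratic variation $\int\|\mathcal R_t\phi\|^2dt$. By Lemma 4 and (7), on $\Omega_n'$
$$\int\|\mathcal R_t\phi\|^2dt\lesssim\begin{cases}\sum_e(1+h)^2(R^2+\kappa_{rr'})f_e^2&\text{in the proper case},\\ K^4f_e^2&\text{in the loop case}.\end{cases} \tag{9}$$
A continuous martingale $\mathcal M$ started at zero satisfies
$$\mathbb P\big(|\mathcal M_\infty|>x,\ \langle\mathcal M\rangle_\infty\le y\big)\le2e^{-x^2/(2y)}. \tag{10}$$

*Proper edges.* Define the corresponding entry of $Z_{i,h}$ as $\mathcal G_{i,e}+\sqrt\delta\,Z''_{i,e}$, with new independent standard normal variables $Z''_{i,e}$. Let the entry of $X_h(I)$ be $(Q-\mathcal G)(\mathbf 1_{I\times\{e\}})$. Let the entry of $H_h(I)$ be
$$\sum_{i\in I}\big\{(1-\chi_{uu'})\epsilon_u\epsilon_{u'}-\sqrt\delta\,Z''_{i,e}\big\},\qquad u=(i,r),\quad u'=(i-h,r').$$
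For $h=0$ both matrices are taken symmetric with zero diagonal. Assertion (i) follows from (9) and (10).

If $R=K^2$, then $\chi\equiv1$ and $H_h=0$. If $R=K$, then (3) gives
$$\delta\le K^{2-q}\big(\mathbb E[UVL^{q-2}]\big)^2\le CK^2/(np).$$
The summands of $H_h$ are martingale differences in $i$. Doob's inequality yields $\mathbb E\max_I\|H_h(I)\|_F^2\le Cnp^2\delta$, which is (iii).

*Loops.* For each $r$, apply (F4) to the variables $U_uV_u-1$, $u=(i,r)$, independently over $r$. Include the resulting Gaussian variables $Z_u'$ in the initial $\sigma$-field, and define the diagonal entry of $Z_{i,0}$ as $\mathcal G_{i,e}+Z_u'$. By (3) its variance is $\operatorname{Var}\epsilon^2$, and the diagonal error is
$$\Delta(I)_{rr}=\sum_{i\in I}(U_uV_u-1-Z_u')+(Q-\mathcal G)(\mathbf 1_{I\times\{e\}}).$$
By (F4), (9), (10) and a union bound over $I$ and $r$, the bound (ii) holds with probability tending to one.

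*Removing the truncation.* Adjoin the original innovations through their conditional law given the modified ones. By Lemma 2, the two agree at all $O(np)$ vertices with probability tending to one.

The standard deviations of the two squared innovations differ by at most $CK^2/\sqrt{np}$. Write the diagonal Gaussian entries as multiples of independent standard normal variables and adjust the multiple. With probability tending to one, this changes all $\Delta(I)$ by at most $CK^2\sqrt\ell$.

Finally, add all remaining $\epsilon_i$ and $Z_{i,h}$ independently, and let $\Omega_n$ be the intersection of the events above. ∎

*Proof of Theorem 1.* For $j,j'\ge0$ put $h=j'-j$ and $I=(-(j\wedge j'),\,k-(j\wedge j')]$. Expanding $Y_iY_i^\top$ gives
$$D_k-G_k=\sum_{j,j'}A_j\big\{S_h(I)-W_h((0,k])\big\}A_{j'}^\top. \tag{11}$$

Consider first $j\vee j'>n$. By Doob's inequality, the maximum over $k$ of each entry in braces has second moment at most $Cn$. Use the Frobenius norm and the bound $\sum_{j>n}a_j\le n^{-1}\sum_j(1+j)a_j$, valid for $a_j\ge0$. In (i) these terms contribute at most $C\mathfrak r^2p/\sqrt n\le C\sqrt p\,\mathfrak r\mathfrak w$. In (ii) they contribute at most $Cn^{-1/2}\operatorname{tr}\Sigma\,(\sum(1+j)\|\Psi_j\|)^2$. The same bound, with $\Sigma$ the identity, applies in (iii).

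For $j,j'\le n$, Theorem 4 writes the term in braces as
$$X_h(I)+\Theta+\mathbf 1(h=0)\Delta(I)+H_h(I),\qquad\Theta=W_h(I)-W_h((0,k]),$$
with transposes for $h<0$. The entries of $\Theta$ are Gaussian, independent up to symmetry, and have variances at most $C(j\wedge j')$. Given $\Omega_n$, the matrix $X_h(I)+\Theta$ therefore satisfies the hypothesis of (F5) with
$$s_{rr'}=C\ell^C(1+j)(1+j')\sqrt{R^2+\kappa_{rr'}} .$$
We apply (F5) with $a=\ell$, so that the maximum over $k$ costs only a constant factor.

(i) Take uniform $\pi$ and $R=K^2$. By Chevet's inequality, the terms $X_h(I)+\Theta$ contribute $\lesssim(\sqrt p+K^2)\mathfrak r\mathfrak w$ in total. The terms $\Delta(I)$ contribute $\lesssim K^2\mathfrak r^2$.

(ii) Let $\Sigma=\operatorname{diag}(\sigma_r^2)$. Take $\pi_r=\sigma_r^2/\operatorname{tr}\Sigma$ and $R=K^2$. Then
$$\sigma_r^2\sigma_{r'}^2(R^2+\kappa_{rr'})\le2K^4(\sigma_r^2\wedge\sigma_{r'}^2)\operatorname{tr}\Sigma .$$
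All row and column sums of the right-hand side are at most $2K^4(\operatorname{tr}\Sigma)^2$. By (F5) and (F3),
$$\mathbb E_n\max_k\|\Sigma^{1/2}(X_h(I)+\Theta)\Sigma^{1/2}\|\lesssim(1+j)(1+j')K^2\operatorname{tr}\Sigma .$$
Also $\|\Sigma^{1/2}\Delta(I)\Sigma^{1/2}\|\lesssim K^2\|\Sigma\|$. Multiply by $\|\Psi_j\|\|\Psi_{j'}\|$ and sum.

(iii) Take uniform $\pi$ and $R=K$. The expected maximal spectral norms of $X_h(I)+\Theta$, $\Delta(I)$ and $H_h(I)$ are $\lesssim(1+j)(1+j')(\sqrt p+K)\sqrt p$, $\lesssim K^2$ and $\le CK\sqrt p$, respectively. Since $2K\sqrt p\le p+K^2$, the claim follows. ∎

*Proof of Theorem 2.* (i) Let $k=\lfloor p/2\rfloor$. The matrix $\sum_{i\le k}\epsilon_i\epsilon_i^\top$ has rank at most $k$, so $D_k$ has the eigenvalue $-k$ with multiplicity at least $p/2$.

By Wigner's theorem, the spectral distribution of $G_k/\sqrt{kp}$ converges in probability to the semicircle law, whose density is less than $1/3$. With probability tending to one, at most $p/4$ eigenvalues of $G_k$ therefore lie within $\sqrt{kp}/4$ of $-k$. The Hoffman–Wielandt inequality gives $\|D_k-G_k\|_F^2\ge kp^2/64$.

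For any $p\times p$ matrix $M$, the average squared Frobenius norm of its $s\times s$ submatrices is $(s/p)^2\|M\|_F^2$. Hence $\|M\|_{(s)}\ge\sqrt s\,\|M\|_F/p$, and (i) follows.

(ii) We have $\|D_1-G_1\|\ge\|Y_1\|^2-\|\Sigma\|-\|G_1\|$. The variable $\|Y_1\|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $C\|\Sigma\|\operatorname{tr}\Sigma$. By (F5), $\mathbb E\|G_1\|\le C\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}$. So the lower bound equals $(1+o_{\mathbb P}(1))\operatorname{tr}\Sigma$.

(iii) Let $x=(np)^{1/q}\ell^{-3/4}$. Then $np\,\mathbb P(|\epsilon|>x)\ge c\ell$. With probability tending to one, some diagonal entry of $D$ has a jump of at least $x^2-1$, while all jumps of the diagonal of $G$ are at most $C\sqrt\ell$ in modulus. The error just before or just after that jump is at least half the difference. ∎

*Proof of Theorem 3.* Under (D), the series defining $G$ and the expansion (11) converge entrywise in $L^2$, by the estimate (12) below. Let $N=\lfloor(n/(p+K^4))^{1/2}\rfloor$. We have to bound the maximum of $nd^2$ random variables.

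*Terms with $j,j'\le N$.* By transposition it suffices to treat $j'=j+h\ge j$. For fixed $j$ the interval $I$ does not depend on $h$. By Theorem 4(i), the sum over $h$ of the terms involving $X_h$ is sub-Gaussian with parameter
$$\lesssim\sqrt{p+K^4}\;\psi_j\Big(\sum_{h\le N}(1+h)^2\psi_{j+h}^2\Big)^{1/2}\lesssim\sqrt{p+K^4}\;\psi_jN^{3/4-\theta/2}.$$
The terms involving $\Theta$ sum to a Gaussian variable with standard deviation at most $C(1+j)^{-1/2-\theta}$. The term involving $\Delta$ is $\lesssim K^2\psi_j^2$. Summing over $j\le N$, the expected maximum is
$$\lesssim\log(2d)\sqrt{p+K^4}\,N^{1-\theta}\le\log(2d)\sqrt n\,N^{-\theta}.$$

*Terms with $j\vee j'>N$.* Put $f_h(j)=\psi_j\psi_{j+h}\mathbf 1(j+h>N)$ for $j\ge0$, and $f_h(j)=0$ for $j<0$. Distinguishing $h\ge N/2$ from $h<N/2$ shows that
$$\sum_jf_h(j)\le C(N+h)^{-1/2-\theta}. \tag{12}$$
The Gaussian part thus has variance at most $CnN^{-2\theta}$.

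The other part is a centered quadratic form in the innovations. Its $p\times p$ coefficient block at the times $i,i'$ has Frobenius norm at most
$$m_{ii'}=\sum_{t=1}^nf_{|i-i'|}\big(t-(i\vee i')\big),$$
uniformly in $k$ and in the entry. Young's inequality and (12) give $\sum m_{ii'}^2\le CnN^{-2\theta}$.

Symmetrize the squared terms, and decouple and symmetrize the others. Conditionally on the innovations, one obtains Rademacher chaoses of order one and two. Their variances are at most
$$\sum_im_{ii}^2\max_r\epsilon_{ir}^4\qquad\text{and}\qquad\sum_{i,i'}m_{ii'}^2\max_r\epsilon_{ir}^2\max_r\epsilon_{i'r}'^2,$$
where $\epsilon'$ is the independent copy. For $a\ge2$, the $L^a$-norm of such a chaos is at most $a$ times its $L^2$-norm. Taking $a$ of order $\log(nd^2)$ bounds the expected maximum by $C\log(nd^2)\,\varsigma_p\sqrt n\,N^{-\theta}$. ∎

### 5.4. Proof for Section 4

*Proof of Theorem 5.* Extend $G$ to a Brownian motion in continuous time. By (F5), $\mathbb E\|G_1\|_{\mathcal V}\le C\mathfrak r\mathfrak w\le C\varepsilon_n$ in each of the three cases. By Lévy's inequality and Gaussian concentration, the largest oscillation of $G$ over the unit intervals in $[0,n]$ is $O_{\mathbb P}(\sqrt\ell\,\varepsilon_n)$.

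(i) Let $\tilde T,\tilde T^{(1)},\dots,\tilde T^{(b)}$ be the normalized suprema of the continuous-time bridges of $G$ on the full sample and on the blocks. By Brownian scaling they all have the same law, and the last $b$ of them are independent. By Theorem 1 they differ from $T_n,T^{(1)},\dots,T^{(b)}$ by $O_{\mathbb P}(\ell\varepsilon_n/\sqrt n)=o_{\mathbb P}(\eta_n)$, simultaneously.

The distribution function $F_n$ of $\tilde T+\upsilon_0$ is Lipschitz with constant $1/\eta_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the variables $T^{(j)}+\upsilon_j$ is therefore uniformly within $o_{\mathbb P}(1)$ of $F_n$. So the left-hand side of (2) equals $1-F_n(\tilde T+\upsilon_0)+o_{\mathbb P}(1)$, which is asymptotically uniform on $[0,1]$.

(ii) We have
$$\mathbb E\mathcal C_k=\frac{(k\wedge k^*)(n-(k\vee k^*))}{n}(\Sigma_0-\Sigma_1).$$
The centered partial sums are $D_{k\wedge k^*}+D'_k-D'_{k\wedge k^*}$, where $D'$ belongs to $(A_j')$. Theorem 1 and Lévy's inequality give $\max_k\|\mathcal C_k-\mathbb E\mathcal C_k\|_{\mathcal V}=O_{\mathbb P}(\sqrt n\,\gamma_n)$.

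Hence $\|\mathcal C_{\lfloor nx\rfloor}\|_{\mathcal V}/(n\|\Sigma_0-\Sigma_1\|_{\mathcal V})$ converges uniformly in probability to $(x\wedge\vartheta)(1-(x\vee\vartheta))$. This function has its unique maximum at $\vartheta$. It follows that $\hat k/n\to\vartheta$ and $T_n/\gamma_n\to\infty$ in probability.

All blocks but at most one are free of the change and satisfy $\mathbb E_nT^{(j)}\le C\gamma_n$. By Markov's inequality, the left-hand side of (2) tends to zero in probability. ∎
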